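# On the Choice of Studentization and the Exact Order of the Lattice Error in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator in logistic regression can be studentized by the Fisher information or by the sandwich estimator. With integer covariates, the coverage of either confidence limit differs from its formal Edgeworth expansion by a lattice error. We show that the choice changes the order of this error. With $p\ge2$ parameters, at a typical parameter and contrast, the information gives a lattice error of exact order $n^{-(p+2)/4+1/(4p)}$, and we find its limit law. The sandwich gives $O(n^{-(p+2)/4})$ whenever the model is not saturated. Both results also hold for the slope in simple logistic regression. There the usual two-sided Wald interval has mean absolute coverage error asymptotic to $Cn^{-7/8}$. If the covariate takes at least three values, the sandwich Wald interval and the perturbation Bootstrap without added noise attain $O(n^{-1})$.

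## 1 Introduction

Binary responses are routinely analysed by logistic regression (Berkson (1944), Cox (1958)), often with covariates that are group labels, scores or dose levels. Let $y_1,\dots,y_n$ be independent, with
$$\operatorname{logit}\mathbf P_\beta(y_i=1)=x_i'\beta,\qquad \beta\in\mathbb R^p .$$
The maximum likelihood estimator (MLE) $\hat\beta$ solves $\sum_i(y_i-p(\hat\beta|x_i))x_i=0$, where $p(\beta|x)=e^{x'\beta}/(1+e^{x'\beta})$. For integer covariates it is a function of the lattice vector $S=\sum_iy_ix_i$. Cramér's condition fails, so the standard theory of coverage error (cf. Hall (1992)) does not apply.

Das and Das (2020) introduced a perturbation Bootstrap for this model, called PEBBLE. They showed that lattice structure can destroy second order correctness (SOC) when $p=1$, and restored SOC by adding Gaussian noise, following Lahiri (1993). Two studentizations appear in their paper: the information matrix in the normal approximation and the sandwich in the Bootstrap. At the accuracy of their Berry–Esseen bound the two are interchangeable. We ask whether they also suffer equally from the lattice. One might expect the information to be preferable in a correctly specified model, since the extra variability of the sandwich is known to harm coverage (Kauermann and Carroll (2001)).

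For a single lattice mean the lattice error has order $n^{-1/2}$ (Esseen (1945), Brown, Cai and DasGupta (2002)). For a sum of two independent lattice means, Decrouez and Hall (2013) obtained $O(n^{-1+\delta})$ when the ratio of sample sizes tends quickly to a typical irrational number. Dolgopyat and Fernando (2023) found the typical order $n^{-d/2}$ for sums of iid variables with $d+1$ generic atoms. These results concern linear statistics. Götze and van Zwet (2006) studied a self-normalized sum of three-valued variables. They found that studentization damps the higher harmonics of the lattice term, although its order remains $n^{-1/2}$.

In this paper we show that in logistic regression the two studentizations differ by a power of $n$. With the information, the typical lattice error has exact order $n^{-\nu_p}$, where
$$\nu_p=\frac{p+2}{4}-\frac1{4p},\qquad\text{so that}\quad \nu_2=\tfrac78,\quad \nu_3=\tfrac76,\quad \nu_4=\tfrac{23}{16}. \tag{1.1}$$
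The Wald, score and likelihood ratio limits all share one limit law. With the sandwich the error is $O(n^{-(p+2)/4})$, unless the model is saturated. For $p=2$, the discreteness of the data thus dominates the coverage error of the usual two-sided intervals, and changing the standard error restores the classical rate $n^{-1}$.

The exponent $\nu_p$ comes from the curvature of the coverage event in the space of $S$. Curvature makes the harmonics of order $n^{(p-1)/(2p)}$ dominate. The sandwich is not a function of $S$, and it removes these harmonics by the kind of damping seen by Götze and van Zwet (2006). To identify the limit we borrow the scheme that Dolgopyat and Fayad (2014) developed for toral translations: the resonant frequencies form a random lattice, and their phases become independent. The high harmonics are controlled by an almost orthogonality argument of the type used for Fourier integral operators.

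Section 2 describes the confidence limits and Section 3 states the results. Section 4 specializes them to the odds ratio. Lemmas and proofs are in Section 5, and Section 6 concludes.

## 2 Description of the Confidence Limits

We assume throughout:

**(C.1)** $p\ge2$, and the $x_i$ take $m$ distinct values $u_1,\dots,u_m$ which generate the group $\mathbb Z^p$. One covariate is identically $1$. The value $u_r$ occurs $n_r$ times, and $w_r=n_r/n$ has a positive limit.

Any finite rational design of full rank with an intercept takes this form after a linear change of covariates. Let $Y_r$ be the number of successes at $u_r$, and let $\bar y=(Y_r/n_r)_r$. With $\hat p_i=p(\hat\beta|x_i)$, put
$$\hat L=n^{-1}\sum_i\hat p_i(1-\hat p_i)x_ix_i',\qquad \hat M=n^{-1}\sum_i(y_i-\hat p_i)^2x_ix_i' .$$
The target is $\theta=c'\beta$ with $c\neq0$. The two variance estimators are
$$\hat\sigma_L^2=c'\hat L^{-1}c,\qquad \hat\sigma_M^2=c'\hat L^{-1}\hat M\hat L^{-1}c .$$
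They coincide in a saturated model, that is, when $m=p$.

A *smooth limit* of nominal level $\Phi(z)$ is a statistic
$$\hat\theta(z)=c'\hat\beta-n^{-1/2}z\hat\sigma-n^{-1}R(\bar y,w,c,n^{-1/2}), \tag{2.1}$$
where $R$ is $C^\infty$ near every point $(\bar y,w,c,0)$ with $\bar y\in(0,1)^m$. We call it *model-based* if $\hat\sigma=\hat\sigma_L$, and a *sandwich limit* if $\hat\sigma=\hat\sigma_M$. It may be defined arbitrarily on the exponentially unlikely samples where (2.1) is undefined.

Wald limits have $R=0$. By the implicit function theorem, the score and signed likelihood ratio limits are model-based smooth limits. So are their Cornish–Fisher corrections of any finite order.

For PEBBLE, let $G_i^*$ be iid and non-negative with mean $\mu_{G^*}$, and put $\zeta_i=G_i^*/\mu_{G^*}-1$. We assume:

**(C.2)** $\mathbf E\zeta_1^2=\mathbf E\zeta_1^3=1$, $\mathbf E\zeta_1^8<\infty$, and the law of $\zeta_1$ has an absolutely continuous component.

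The Beta$(1/2,3/2)$ weights of Das and Das (2020) satisfy (C.2). The Bootstrap estimator $\hat\beta^*$ solves
$$\sum_i\big\{(y_i-\hat p_i)\zeta_i+\hat p_i-p(\hat\beta^*|x_i)\big\}x_i=0 .$$
Let $L^*$ be $\hat L$ evaluated at $\hat\beta^*$, and let $M^*=n^{-1}\sum_i(y_i-\hat p_i)^2\zeta_i^2x_ix_i'$. Denote by $q^*(z)$ the conditional $\Phi(z)$-quantile of
$$T^*=\sqrt n\,c'(\hat\beta^*-\hat\beta)\big/(c'L^{*-1}M^*L^{*-1}c)^{1/2}.$$
The *PEBBLE limit* is $c'\hat\beta-n^{-1/2}q^*(z)\hat\sigma$. For $\hat\sigma=\hat\sigma_M$ this is the limit of Das and Das (2020) with the Gaussian noise omitted. We also allow $\hat\sigma=\hat\sigma_L$.

## 3 Main Results

Integrating the Edgeworth density of $(Y_1,\dots,Y_m)$ over the event $\{\hat\theta(z)\le\theta\}$, as if the counts were continuous, gives the formal expansion $\Phi(z)+\sum_{i\ge1}n^{-i/2}E_i$. The *lattice error* is
$$D_n(z)=\mathbf P_\beta\big(\hat\theta(z)\le\theta\big)-\Phi(z)-\sum_{i=1}^{p}n^{-i/2}E_i .$$
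It is a non-random, rapidly oscillating function of $\omega=(\beta,c)$. To describe its typical size we draw $\omega$ from a fixed law of one of two kinds.

- **(A)** $p\geq2$ is arbitrary, and $(\beta,c)$ has a Lebesgue density. An example is the log-odds at a typical covariate value.
- **(B)** $p=2$, $u_r=(1,d_r)'$, $c=(0,1)'$, and $\beta$ has a Lebesgue density. Here $\theta$ is the slope.

The symbols $\mathsf E$, $O_{\mathsf P}$ and $\Rightarrow$ refer to this law.

Put $p_r=p(\beta|u_r)$, $v_r=p_r(1-p_r)$, $g_r=1-2p_r$, $L=\sum_rw_rv_ru_ru_r'$ and $\sigma^2=c'L^{-1}c$. Vectors in $\mathbb R^m$ are multiplied componentwise, and $\langle f\rangle=\sum_rw_rv_rf(r)$. Let $\mathcal V=\{(u_r'b)_r:b\in\mathbb R^p\}$ and $f_0=(u_r'L^{-1}c/\sigma)_r$.

For the inner product $\langle f\tilde f\rangle$, extend $f_0$ to an orthonormal basis $f_0,\dots,f_{p-1}$ of $\mathcal V$, and then to an orthonormal basis $f_0,\dots,f_{m-1}$ of $\mathbb R^m$. Define
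$$\gamma_0=\langle gf_0^3\rangle,\quad \gamma=\big(\langle gf_0^2f_i\rangle\big)_{1\le i<p},\quad \Gamma=\big(\langle gf_0f_if_j\rangle\big)_{1\le i,j<p},\quad \tau=\big(\langle gf_0^2f_i\rangle\big)_{i\ge p}.$$
In the theorems these are evaluated at the limiting proportions. Lemma 2 shows that $\det\Gamma\ne0$ almost everywhere, and that $\tau\neq0$ almost everywhere if $m>p$. We call the density of $\omega$ *regular* if it is bounded and has compact support on which $c\ne0$ and $\det\Gamma\ne0$.

### 3.1 Rate under Model-based Studentization

Let $\Lambda$ be a Haar distributed lattice of covolume one in $\mathbb R^p$, with points $k=(s,t)\in\mathbb R^{p-1}\times\mathbb R$. Let $\Lambda_+$ be the set of its primitive points with $t>0$. Given $\Lambda$, take independent uniform variables $\Theta_k\in\mathbb R/\mathbb Z$ for $k\in\Lambda_+$, and an independent uniform homomorphism $\psi:\Lambda\to\mathbb R/\mathbb Z$. All of these are independent of $\omega$.

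Let $\iota$ be the signature of $\Gamma$, and let $\phi$ be the standard normal density in any dimension. Set
$$A=\frac{|\det\Gamma|^{1/(2p)}}{(\det L)^{(p+1)/(4p)}},\qquad \mathcal Z(x)=\frac1\pi\sum_{j\ge1}\frac{\sin(2\pi jx+\pi\iota/4)}{j^{(p+1)/2}} .$$
For $z_0\ne z_1$ and $\ell=0,1$, define
$$X_\ell=A\,\phi(z_\ell)\sum_{k\in\Lambda_+}t^{-(p+1)/2}\,\phi\Big(\frac st+\frac{z_\ell}2\Gamma^{-1}\gamma\Big)\,\mathcal Z\big(\Theta_k+\ell\psi(k)\big). \tag{3.1}$$
Given $(\omega,\Lambda,\psi)$, the terms are independent, centred and $O(|k|^{-(p+1)/2})$. Hence the series converges almost surely.

**Theorem 1.** *Assume (C.1) and either (A) or (B). Consider model-based smooth limits at two values $z_0\neq z_1$.*

*(a) We have*
$$\big(\omega,\ n^{\nu_p}D_n(z_0),\ n^{\nu_p}D_n(z_1)\big)\Rightarrow(\omega,X_0,X_1).$$
*Given $\omega$, neither $X_0$ nor $X_0-X_1$ has an atom.*

*(b) If the density is regular, the variables $n^{\nu_p}D_n(z_\ell)$ are uniformly integrable. In particular $n^{\nu_p}\mathsf E|D_n(z_0)|\to\mathsf E|X_0|\in(0,\infty)$.*

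Since the limit has no atom at zero, the order $n^{-\nu_p}$ is exact, for one-sided and two-sided intervals alike.

**Remark 3.1.** The limit does not involve $R$, so no smooth correction reduces the lattice error. For example, under (A), a model-based limit with $E_1=E_2=0$ has its nominal coverage error $O_{\mathsf P}(n^{-3/2})$ if and only if $p\ge5$.

### 3.2 Rate under Sandwich Studentization

**Theorem 2.** *Assume (C.1), $m>p$, and either (A) or (B). Every sandwich limit with $z\ne0$ satisfies*
$$D_n(z)=O_{\mathsf P}\big(n^{-(p+2)/4}\big).$$
*If the density is regular and $\tau\neq0$ on its support, then $\mathsf E|D_n(z)|=O(n^{-(p+2)/4})$.*

Thus the sandwich gains at least a factor $n^{1/(4p)}$. Neither $m>p$ nor $z\ne0$ can be dropped. If either fails, (2.1) is also a model-based limit and Theorem 1 applies.

**Remark 3.2.** By (5.5) below, the sandwich changes the pivot at the critical value by $-\frac12n^{-1/2}z\,\tau'W$. Here $W$ is a standardized lack-of-fit vector, asymptotically normal and independent of $S$. In effect the data supply smoothing noise of order $n^{-1/2}$.

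### 3.3 Rate of Normal and Bootstrap Intervals

For $p=2$ we have $\nu_p<1$, so the lattice error determines the coverage error of standard intervals.

**Theorem 3.** *Let $p=2$. Assume (C.1), (C.2), and either (A) or (B) with a regular density. Let $\mathrm{err}_n$ be the true minus the nominal coverage of an equal-tailed Wald interval, an equal-tailed PEBBLE interval, or a PEBBLE limit with $z\neq0$.*

*(a) If $\hat\sigma=\hat\sigma_L$, or if $m=2$, then $n^{7/8}\mathrm{err}_n$ has an atomless limit law, and*
$$n^{7/8}\,\mathsf E|\mathrm{err}_n|\to C\in(0,\infty).$$
*The limit law is that of $X_0$ with $z_0=z$ in the one-sided case. It is that of $X_0-X_1$ with $z_1=-z_0$ for nominal two-sided coverage $2\Phi(z_0)-1$.*

*(b) If $\hat\sigma=\hat\sigma_M$, $m\ge3$ and $\tau\ne0$ on the support of the density, then $\mathsf E|\mathrm{err}_n|=O(n^{-1})$.*

The proofs of all three theorems are given in Section 5.

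**Remark 3.3.** These results concern typical parameters and are not uniform in $\omega$. They are asymptotic, and since $n^{1/8}$ grows slowly we make no claim about small samples.

## 4 Application to the Odds Ratio

Take $m=2$ and $(d_1,d_2)=(0,1)$ in (B). Then $\theta$ is the log odds ratio of two independent binomial samples, and the Wald interval is that of Woolf (1955). With $I_r=w_rv_r$ we have $\det L=I_1I_2$ and
$$\Gamma=\frac{2(p_1-p_2)\sqrt{I_1I_2}}{(I_1+I_2)^{3/2}},\qquad A=\Big(\frac{2|p_1-p_2|}{I_1I_2}\Big)^{1/4}(I_1+I_2)^{-3/8}.$$

Average the absolute coverage error over any compact subset of $(0,1)^2$ that has positive area and avoids the diagonal $p_1=p_2$. By Theorem 3(a), the result is asymptotic to $Cn^{-7/8}$, with the same $C$ for Woolf's interval and for equal-tailed PEBBLE without noise.

This holds for every positive limit of $n_1/n_2$. In contrast with the linear statistics of Decrouez and Hall (2013), choosing an irrational limiting ratio of sample sizes does not improve the order.

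## 5 Proof of the Results

### 5.1 Notations

Write $N=\sqrt n$ and $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. The letter $M$ denotes an arbitrarily large integer, on which constants $C$ may depend. Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. A family of functions is *$\mathcal S$-bounded* if it is bounded in every Schwartz seminorm. It is *tempered* if each derivative has a uniform polynomial bound.

In the proofs all quantities are computed with the actual $w_r=n_r/n$. As functions of $\omega$ they converge locally uniformly, with all derivatives, so the estimates are uniform in $n$.

Except in Lemma 2, $\omega$ ranges over a small ball on which $\det\Gamma\ne0$, and has a bounded density there. Finitely many such balls cover the support of a regular density. By Lemma 2, any density is a finite mixture of such densities up to an arbitrarily small mass.

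After permuting the covariates and changing a sign, we may assume $(L^{-1}c)_p>0$. Define $\rho\in\mathbb R^{p-1}$ and $\lambda>0$ by
$$\lambda L^{-1}c/\sigma=(-\rho',1)' .$$

The map $Y\mapsto S=\sum_rY_ru_r$ sends $\mathbb Z^m$ onto $\mathbb Z^p$. It therefore extends to unimodular coordinates $(j,S_p,j^\dagger)$ on $\mathbb Z^m$, with $j=(S_1,\dots,S_{p-1})$. Put $\mathbf j=(j,j^\dagger)$, $\boldsymbol\eta=(\eta,\eta^\dagger)=(\mathbf j-\mathbf E_\beta\mathbf j)/N$ and $\mu=\mathbf E_\beta S/n$.

Let $\mathbb X(f)=N^{-1}\sum_rf(r)(Y_r-n_rp_r)$, and set
$$U=\mathbb X(f_0),\qquad V=(\mathbb X(f_i))_{1\le i<p},\qquad W=(\mathbb X(f_i))_{i\ge p}.$$
The vector $(U,V,W)$ has identity covariance matrix, and
$$S_p=n\mu_p+N(\rho'\eta+\lambda U). \tag{5.1}$$
On the hyperplane $U=z$ we have
$$\eta=JV+z\eta_0,\qquad \eta^\dagger=J^\dagger W+(\text{an affine function of }V), \tag{5.2}$$
with $J$ and $J^\dagger$ invertible. Comparing covariance determinants gives $\lambda|\det J|=(\det L)^{1/2}$. Put
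$$\kappa=\lambda\Gamma,\qquad \Omega=\tfrac12J\kappa^{-1}J' .$$

Under (A) we use $(\rho,\beta,|c|)$ as coordinates for $\omega$, and $\partial$ denotes the partial derivative in the intercept. Under (B), $\rho=\langle d\rangle/\langle1\rangle$, whose derivative in $\beta_1$ is $\langle g(d-\rho)\rangle/\langle1\rangle=\kappa\ne0$. There we use $(\rho,\beta_2)$ as coordinates, and $\partial$ denotes the partial derivative in $\beta_2$. In both cases $\partial$ leaves $\rho$ fixed.

The vector $\rho$ has a bounded density with bounded support. Hence the density of $h\rho$ modulo $\mathbb Z^{p-1}$ is bounded uniformly in $h\geq1$. For every $Q\ge0$ this gives
$$\mathsf E\sum_{l\in\mathbb Z^{p-1}}Q(h\rho+l)\le C\int Q. \tag{5.3}$$
If $\omega$ has a smooth compactly supported density, then the density of $h\rho$ modulo $\mathbb Z^{p-1}$ tends uniformly to $1$ as $h\to\infty$.

Finally, let $K=N^{(p-1)/p}$ and define the lattice of covolume one
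$$\Lambda_n=\big\{(s,t)=\big(N^{1/p}(h\rho+l),\,h/K\big):\ (l,h)\in\mathbb Z^{p-1}\times\mathbb Z\big\}.$$
Note that $N(h\rho+l)/h=s/t$ and $n^{\nu_p}=NK^{(p+1)/2}$.

### 5.2 Auxiliary Lemmas

**Lemma 1.**

*(a) $(\omega,\Lambda_n)\Rightarrow(\omega,\Lambda)$. Moreover $\mathsf E\sum_{k\in\Lambda\setminus0}Q(k)=\int Q$ for $Q\geq0$.*

*(b) Let $a$ be smooth and supported in a fixed ball, with derivatives of order $i\geq 0$ of size $O(B^i)$, where $B\ge1$. On its support let $\Xi$ be real, with $|\nabla\Xi|\ge T/C$ and all derivatives of positive order $O(T)$. Then $\int a\,e(\Xi)=O((B/T)^M)$.*

*(c) For a Schwartz function $a$ on $\mathbb R^{p-1}$ and $h\ge1$,*
$$\int a(V)\,e\Big(\xi'V+\frac h2V'\kappa V\Big)dV=\frac{e\big(\iota/8-\xi'\kappa^{-1}\xi/(2h)\big)}{h^{(p-1)/2}|\det\kappa|^{1/2}}\;a^{[h]}\Big(-\frac{\kappa^{-1}\xi}{h}\Big).$$
*If $a$ ranges over an $\mathcal S$-bounded family, then so do $a^{[h]}$ and $h(a^{[h]}-a)$.*

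**Proof of Lemma 1.** The first claim in (a) is the equidistribution of expanding horospheres. See Theorem 5.8 of Marklof and Strömbergsson (2010), or apply Proposition 4.3 of Dolgopyat and Fayad (2014) to the dual of $\Lambda_n$. The law of $\omega$ in our coordinates converges in total variation, so its dependence on $n$ is harmless. The second claim is the mean value theorem of Siegel (1945).

Part (b) follows by repeated integration by parts (cf. Theorem 7.7.1 of Hörmander (1990)).

For (c), write $a$ as the inverse transform of $\hat a$ and use Fresnel's integral. The resulting function $a^{[h]}$ has Fourier transform $\hat a(y)e(-y'\kappa^{-1}y/(2h))$, which gives both bounds. ∎

**Lemma 2.** *At the limiting proportions, for almost every $\omega$, none of $\det\Gamma$, $(-\rho',1)\partial\mu$, $\partial\lambda$ and $\partial\Omega$ is zero. If $m>p$, the same holds for $\tau$.*

**Proof of Lemma 2.** Under (A), the first four quantities and $|\tau|^2$ do not depend on the choice of $f_1,\dots,f_{m-1}$. They are real analytic in $(\beta,\rho)\in\mathbb R^{2p-1}$, once $\partial\Omega$ is multiplied by $(\det\kappa)^2$. It is therefore enough to find a nonzero value of each.

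Let the intercept be the only nonzero coefficient. Then $v_r=v$ and $g_r=g\neq0$ do not depend on $r$. By choosing $\rho$ we can make $f_0$ arbitrarily close to a constant vector. Then $\Gamma$ is close to a nonzero multiple of the identity, and $(-\rho',1)\partial\mu=\pm\lambda\langle f_0\rangle\ne0$.

As the intercept varies with $\rho$ fixed, $\lambda^2$ is proportional to $v$ and $\Omega$ is proportional to $v/g$. As functions of the linear predictor, these have the nonzero derivatives $vg$ and $v+2v^2/g^2$.

If $\tau=0$ for every $\rho$, then $\mathcal V$ is closed under squaring, so it is an algebra. It contains the constants and separates the $m$ points. Hence $m=p$.

Under (B), $\kappa$ is the covariance of $g$ and $d$ under positive weights. By monotonicity it is nonzero exactly when $\beta_2\neq0$. Let $\bar d$ and $\varsigma^2$ be the mean and variance of $d$ under $w$, and let $v,g$ denote the values at $(\beta_1,0)$. As $\beta_2\to0$,
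$$\rho=\bar d+g\varsigma^2\beta_2+O(\beta_2^2),\qquad 1/\Omega=-4\varsigma^2\beta_2+O(\beta_2^2),\qquad \lambda^2=v\varsigma^2+O(\beta_2).$$
The Jacobians of $(\rho,1/\Omega)$ and $(\rho,\lambda^2)$ with respect to $\beta$ are therefore $8v\varsigma^4\beta_2+O(\beta_2^2)$ and $-vg^2\varsigma^4+O(\beta_2)$. Being analytic, they are nonzero almost everywhere, and so are $\partial\Omega$ and $\partial\lambda$. Also $(-\rho,1)\partial\mu=\lambda^2$.

Finally, if $m\ge3$ then $(d-\rho)^2$ is not affine in $d$. So the analytic function $|\tau|^2$ is positive when $\beta_2=0\ne\beta_1$. ∎

**Lemma 3.** *Put $\tau_*=0$ for a model-based limit and $\tau_*=\tau$ for a sandwich limit. Let $r_0=R((p_r)_r,w,c,0)/\sigma$. For real counts within $O(N\log n)$ of their means, $\hat\theta(z)\le\theta$ holds if and only if*
$$S_p\le\Psi(\mathbf j):=nF(\mathbf j/n,\theta,c,1/N),$$
*where $F$ is smooth and has a positive derivative in $\theta$. Moreover,*
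$$\Psi=n\mu_p+N(\rho'\eta+\lambda z)+\lambda r_0+\frac\lambda2\big(z\gamma'V+V'\Gamma V+z\tau_*'W\big)+\frac{\varrho_n(\boldsymbol\eta)}N. \tag{5.4}$$
*Here $(V,W)$ is determined by $\boldsymbol\eta$ through (5.2), and $\varrho_n$ and its $\omega$-derivatives are tempered on this range.*

**Proof of Lemma 3.** The limit $\hat\theta(z)$ is a smooth function of $(\mathbf j/n,S_p/n,c,1/N)$. At the mean, with $1/N=0$, its derivative in $S_p/n$ is $(L^{-1}c)_p>0$. The implicit function theorem gives $F$. Taylor's theorem in $(\boldsymbol\eta/N,1/N)$ gives an expansion with a remainder of the stated kind. It remains to find the coefficients.

Let $b=(Nu_r'(\hat\beta-\beta))_r\in\mathcal V$. The following identities hold up to $N^{-2}$ times a tempered function. The likelihood equations read
$$\mathbb X(f)=\langle fb\rangle+\langle gfb^2\rangle/(2N),\qquad f\in\mathcal V .$$
So the leading term of $b$ is $Uf_0+\sum_iV_if_i$, and
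$$Nc'(\hat\beta-\beta)/\sigma=\langle f_0b\rangle=U-\big(\gamma_0U^2+2U\gamma'V+V'\Gamma V\big)/(2N),$$
$$\hat\sigma_L^2/\sigma^2=1-\langle gf_0^2b\rangle/N=1-(\gamma_0U+\gamma'V)/N .$$
For binary $y$ we have $(y-q)^2=q(1-q)+(1-2q)(y-q)$. Therefore
$$(\hat\sigma_M^2-\hat\sigma_L^2)/\sigma^2=\big(\mathbb X(gf_0^2)-\langle gf_0^2b\rangle\big)/N=\tau'W/N .$$
Together these give
$$Nc'(\hat\beta-\beta)/\hat\sigma=U-\big(U\gamma'V+V'\Gamma V+U\tau_*'W\big)/(2N). \tag{5.5}$$
On the boundary of the event, the left side equals $z+r_0/N$. Solving for $U$ and using (5.1) gives (5.4). ∎

**Lemma 4.** *We have*
$$E_1=\phi(z)\big\{r_0+\tfrac12\operatorname{tr}\Gamma-\tfrac16\gamma_0(z^2-1)\big\}. \tag{5.6}$$
*For almost every $\omega$, $D_n(z)=\sum_{h\ge1}2\operatorname{Re}\Delta_h+O(N^{-p-1})$, where*
$$\Delta_h=\frac1{2\pi ihN^m}\sum_{\mathbf j\in\mathbb Z^{m-1}}a_h(\boldsymbol\eta)\,e\big(h\Psi(\mathbf j)\big),\qquad a_h=a+\frac{\tilde a_h}{hN}. \tag{5.7}$$
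*The functions $a$, $\tilde a_h$ and their $\omega$-derivatives are $\mathcal S$-bounded and vanish for $|\boldsymbol\eta|>\log n$. In the coordinates (5.2), the density of $a\,d\boldsymbol\eta$ converges in $\mathcal S$ to $\lambda^{-1}\phi(z)\phi(V)\phi(W)$.*

**Proof of Lemma 4.** Let $x=(\boldsymbol\eta,(S_p-n\mu_p)/N)$. Extend the product of the $m$ binomial mass functions to real counts by the Gamma function, and multiply it by $\chi(|x|/\log n)$. Call the result $N^{-m}\varphi(x)$. By Hoeffding's inequality, the cutoff changes probabilities by $O(N^{-M})$.

Stirling's series may be differentiated termwise. It shows that $\varphi$ and its $\beta$-derivatives at fixed $x$ are $\mathcal S$-bounded, and that $\varphi$ has an expansion in $\mathcal S$ in powers of $1/N$. This is the local Edgeworth expansion of the counts.

Put $\tilde\Psi=(\Psi-n\mu_p)/N$, which is tempered. Integrating $\varphi$ over $\{x_m\le\tilde\Psi(\boldsymbol\eta)\}$ gives $\Phi(z)+\sum_{i\le p}N^{-i}E_i+O(N^{-p-1})$. The third cumulant of $U$ is $\gamma_0/N$, so (5.4) yields (5.6).

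For almost every $\omega$, no $\Psi(\mathbf j)$ is an integer. Apply Poisson summation in $S_p$, with symmetric partial sums. The zero frequency gives the integral just computed. Frequency $h$ gives (5.7) with
$$a_h=2\pi ihN\int_0^\infty\varphi(\boldsymbol\eta,\tilde\Psi-y)\,e(-hNy)\,dy .$$
Two integrations by parts give $a=\varphi(\boldsymbol\eta,\tilde\Psi)$ and
$$\tilde a_h=\frac{-1}{2\pi i}\Big\{\dot\varphi(\boldsymbol\eta,\tilde\Psi)-\int_0^\infty\ddot\varphi(\boldsymbol\eta,\tilde\Psi-y)\,e(-hNy)\,dy\Big\},$$
where dots denote derivatives in the last variable. Derivatives in $(\boldsymbol\eta,\omega)$ do not act on the exponential, so the stated bounds hold. The limit of $a$ follows from (5.1) and (5.4). ∎

**Lemma 5.** *There is $\delta\in(0,1)$ such that, for $1\le h\le\delta N$, we have $\Delta_h=\sum_{l\in\mathbb Z^{p-1}}\Delta_{h,l}+O(N^{-M})$, with*
$$|\Delta_{h,l}|\le CN^{-1}h^{-(p+1)/2}\big(1+h|z\tau_*|\big)^{-M}\big(1+N|h\rho+l|/h\big)^{-M}. \tag{5.8}$$
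*Suppose the limit is model-based, and the point $k=(s,t)\in\Lambda_n$ corresponding to $(l,h)$ stays in a compact subset of $\{t>0\}$. Then, uniformly,*
$$n^{\nu_p}\Delta_{h,l}=\frac{\phi(z)\,t^{-(p+1)/2}}{2\pi i\lambda|\det\kappa|^{1/2}}\,\phi\Big(\frac{\kappa^{-1}J's}{t}+\frac z2\Gamma^{-1}\gamma\Big)\,e\Big(\frac\iota8+\Theta^z(k)\Big)+o(1), \tag{5.9}$$
*where*
$$\Theta^z(k)=n(l',h)\mu+NK\lambda zt-K\,\frac{s'\Omega s}{t}+K\mathcal L_z(k). \tag{5.10}$$
*Here $\mathcal L_z$ is linear in $k$, with coefficients that are smooth in $\omega$.*

**Proof of Lemma 5.** Insert (5.4) into (5.7). For $h\le N$, the functions $a_he(h\varrho_n/N)$ are $\mathcal S$-bounded. If $h/N\to0$, they have the same limit as $a$. Apply Poisson summation in $\mathbf j$, with dual variable $(l,l^\dagger)$, and pass to the coordinates (5.2).

Integrate over $W$ first. This is a Fourier transform at the frequency $NJ^{\dagger\prime}l^\dagger+h\lambda z\tau_*/2$. It leaves a function of $V$ whose Schwartz seminorms decay rapidly in that frequency.

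If $l^\dagger\ne0$ and $\delta$ is small, the frequency has length at least $N|l^\dagger|/C$. The linear frequencies in $V$ run over a translate of $NJ'\mathbb Z^{p-1}$, and $h\le N$. By Lemma 1(c), the sum over $l$ is then $O((N|l^\dagger|)^{-M})$. So the terms with $l^\dagger\neq0$ are negligible.

Let $\Delta_{h,l}$ be the term with $l^\dagger=0$. It equals
$$\frac{e\big(n(l',h)\mu+hN\lambda z+h\lambda r_0+Nz(h\rho+l)'\eta_0\big)}{2\pi ihN}\int\bar a_h(V)\,e\Big(\xi'V+\frac h2V'\kappa V\Big)dV,$$
where $\xi=NJ'(h\rho+l)+h\lambda z\gamma/2$. The family $(1+h|z\tau_*|)^M\bar a_h$ is $\mathcal S$-bounded. If $\tau_*=0$ and $h/N\to0$, then $\bar a_h\to\lambda^{-1}\phi(z)\phi(V)$.

Lemma 1(c) now gives (5.8). Substituting $h=Kt$ and $\xi=K(J's+t\lambda z\gamma/2)$ gives (5.9) and (5.10). ∎

**Lemma 6.** *Let $D^{>H}=\sum_{h\ge1}(1-\chi(h/H))\,2\operatorname{Re}\Delta_h$. For either studentization,*
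$$\mathsf E|D^{>H}|\le CN^{-(p+1)/2}H^{-1/2}.$$
*Under (A) this holds for $1\le H\le N$. Under (B) it holds for $1\le H\le N^{4/5}$ and for $H=\delta N$.*

**Proof of Lemma 6.** By majorizing the density, we may assume that it is smooth and compactly supported.

*Case (A).* By Fatou's lemma it suffices to bound finite partial sums over $h$. Let $\Sigma(j^\dagger)$ be the part of $\sum_h(1-\chi(h/H))\Delta_h$ with $j^\dagger$ fixed. The Cauchy–Schwarz inequality gives
$$|D^{>H}|^2\le CN^{m-p}\sum_{j^\dagger}(1+|\eta^\dagger|^2)^{2m}|\Sigma(j^\dagger)|^2 .$$
Absorb the polynomial weight into $a_h$ and expand the square. With $\bar{\mathbf j}=(\bar j,j^\dagger)$ and $\Xi=h\Psi(\mathbf j)-\bar h\Psi(\bar{\mathbf j})$, we get
$$\mathsf E|D^{>H}|^2\le CN^{-m-p}\sum_{h\ge\bar h\ge H/2}\frac1{h\bar h}\sum_{j,\bar j,j^\dagger}\Big|\mathsf E\big[a_h(\boldsymbol\eta)\,\overline{a_{\bar h}(\bar{\boldsymbol\eta})}\,e(\Xi)\big]\Big|. \tag{5.11}$$

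On the support of the amplitudes,
$$\Psi(\mathbf j)-\Psi(\bar{\mathbf j})=(j-\bar j)'\big(\rho+O(N^{-1}\log n)\big). \tag{5.12}$$
This relation may be differentiated in $c$ any number of times at fixed $\beta$. The map $c\mapsto\rho$ is a submersion, so the $c$-gradient of (5.12) has length at least $|j-\bar j|/C$.

Let $h=\bar h$, and integrate in $c$ at fixed $\beta$. Since $\boldsymbol\eta$ does not depend on $c$, Lemma 1(b) with $B=1$ bounds this integral by $C(1+|\boldsymbol\eta|)^{-M}(1+h|j-\bar j|)^{-M}$. Its sum over $(j,\bar j,j^\dagger)$ is $O(N^{m-1})$. These terms therefore contribute $O(N^{-p-1}/H)$ to (5.11).

Now let $h>\bar h$, and write
$$\Xi=(h-\bar h)\Psi(\mathbf j)+\bar h\big(\Psi(\mathbf j)-\Psi(\bar{\mathbf j})\big),\qquad T_1=n(h-\bar h),\qquad T_2=\bar h|\mathbf j-\bar{\mathbf j}| .$$
Since $\Psi=nF(\mathbf j/n,c'\beta,c,1/N)$, all $\omega$-derivatives of $\Xi$ are $O(T_1+T_2)$, and
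$$|\nabla_\beta\Xi|\ge T_1/C-CT_2 . \tag{5.13}$$
By (5.4), $\nabla_c\Psi=O(N\log n)$. So (5.12) gives
$$|\nabla_c\Xi|\ge T_2/C-CT_1N^{-1}\log n .$$
Use (5.13) when $T_2/T_1$ is small and the last bound otherwise. In both cases $|\nabla\Xi|\ge(T_1+T_2)/C$.

Each $\omega$-derivative of the amplitude costs at most a factor $N$. By Lemma 1(b), the expectation is $O((N(h-\bar h))^{-M})$. The number of triples $(j,\bar j,j^\dagger)$ is polynomial in $N$, and $\sum_{h>\bar h}(h\bar h)^{-1}(h-\bar h)^{-2}<\infty$. These terms are therefore negligible, which proves case (A).

*Case (B).* We first show that, for $1\le H\le N$,
$$\mathsf E|D^{>H}|\le C/(NH). \tag{5.14}$$
The terms $\tilde a_h$ contribute $O(N^{-2}H^{-1})$. For the terms $a$, observe that
$$\Big|\sum_{h\ne0}(1-\chi(h/H))\frac{e(hx)}{2\pi ih}\Big|\le C(1+H\|x\|)^{-2}.$$
Indeed, the series is the sawtooth $\frac12-\{x\}$ minus its convolution with the even Schwartz kernel $H\hat\chi(H\cdot)$, and the sawtooth is linear between integers.

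Cut the $\beta_2$-axis into intervals of length $1/n$. On each of them, $\Psi(\mathbf j)$ increases at a speed comparable to $n$, while $\boldsymbol\eta$ moves by $O(1/N)$. So the average of $(1+H\|\Psi\|)^{-2}$ over the interval is $O(1/H)$. Since $N^{-m}\sum_{\mathbf j}(1+|\boldsymbol\eta|)^{-M}=O(1/N)$, we obtain (5.14). This settles the case $H=\delta N$.

For $H\le N^{4/5}$, put $H_1=N^{9/10}$. By (5.14), $\mathsf E|D^{>H_1}|\le CN^{-3/2}H^{-1/2}$.

If $\bar h<h\le H_1$, then $T_2=O(H_1N\log n)=o(T_1)$ for all $\mathbf j,\bar{\mathbf j}$ in the supports. The bound (5.13) does not require equal $j^\dagger$. It and Lemma 1(b) give $\mathsf E[\Delta_h\overline{\Delta_{\bar h}}]=O(N^{-M})$.

The sum over $l$ of the last factor in (5.8) is bounded, and by (5.3) its mean is $O(h/N)$. Hence $\mathsf E|\Delta_h|^2\le CN^{-3}h^{-2}$. It follows that $\mathsf E|D^{>H}-D^{>H_1}|^2\le CN^{-3}/H$, which completes the proof. ∎

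By (5.10), $\Theta^z(jk)=j\Theta^z(k)$ for positive integers $j$. Also $\psi_n=\Theta^{z_1}-\Theta^{z_0}$ is linear in $k$, so it defines a homomorphism on $\Lambda_n$.

**Lemma 7.** *Index lattice points by their integer coordinates in a basis that depends locally continuously on the lattice. Then, with phases taken modulo one, and in the sense of finite-dimensional distributions,*
$$\big(\omega,\Lambda_n,(\Theta^{z_0}(k))_{k\in(\Lambda_n)_+},\psi_n\big)\Rightarrow\big(\omega,\Lambda,(\Theta_k)_{k\in\Lambda_+},\psi\big).$$

**Proof of Lemma 7.** Fix the integer coordinates of finitely many distinct primitive points $k_i=(s_i,t_i)$ with $t_i>0$, and of a point $k^*=(s^*,t^*)$. Fix integers $q_i$ such that $(q,k^*)\neq0$, and put
$$\Xi=\sum_iq_i\Theta^{z_0}(k_i)+\psi_n(k^*).$$
By Lemma 1(a) and Weyl's criterion, it suffices to show that
$$\int Q_1(\omega)Q_2(\Lambda_n)e(\Xi)\,d\omega\to0 .$$
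Here $Q_1$ is smooth with compact support. The function $Q_2$ is continuous, with a small compact support on which the $t_i$ are bounded below.

Let $k^\circ=(s^\circ,t^\circ)=\sum_iq_ik_i$. Note that $(l,h)=Kt(-\rho,1)+(N^{-1/p}s,0)$, and that $\partial$ leaves $\Lambda_n$ fixed. By (5.10), $\partial\Xi=T_n(\Upsilon+o(1))$ and $\partial^2\Xi=O(T_n)$, with $T_n$ and $\Upsilon=\Upsilon(\omega,\Lambda_n)$ as follows.

| Case | $T_n$ | $\Upsilon$ |
|---|---|---|
| $k^\circ\ne0$ | $nK$ | $t^\circ(-\rho',1)\partial\mu$ |
| $k^\circ=0,\ k^*\ne0$ | $NK$ | $t^*(z_1-z_0)\partial\lambda$ |
| $k^\circ=k^*=0$ | $K$ | $-\sum_iq_i\,s_i'(\partial\Omega)s_i/t_i$ |

We claim that $\Upsilon(\omega,\Lambda)\neq0$ almost surely. In the first two cases this follows from Lemma 2, since almost surely no nonzero point of $\Lambda$ has last coordinate zero.

In the third case some $q_i$ is nonzero, and $\Upsilon$ is a homogeneous rational function of the basis matrix. The $t_i$ are pairwise non-proportional linear forms in its last row, and the $s_i$ involve only the other rows. Since the symmetric matrix $\partial\Omega$ is nonzero, $\Upsilon$ has a pole along $t_i=0$. So its zero set is null, and the claim holds.

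By Lemma 1(a), the part of the integral weighted by $\chi(\Upsilon/\varepsilon)$ tends to zero as $n\to\infty$ and then $\varepsilon\to0$. For fixed $\varepsilon$, one integration by parts with $\partial$ shows that the remaining part is $O(1/T_n)$. ∎

**Lemma 8.** *Assume (C.2). Uniformly for $\bar y$ in compact subsets of $(0,1)^m$,*
$$q^*(z)=z+N^{-1}q(\bar y,w,c)+O(N^{-2}),$$
*where $q$ is smooth. At $\bar y=(p_r)_r$ its value is $\frac16\gamma_0(z^2-1)-\frac12\operatorname{tr}\Gamma$.*

**Proof of Lemma 8.** Divide the observations into $2m$ cells according to $(x_i,y_i)$. Each cell has size of order $n$. Let $Z^*\in\mathbb R^{4m}$ collect the cell sums of $(\zeta_i,\zeta_i^2-1)/N$.

By (C.2), a sum of two copies of $(\zeta_1,\zeta_1^2)$ has an absolutely continuous component, and fourth moments are finite. Under these conditions the one-term Edgeworth expansion of an iid sum has total variation error $O(1/n)$ (Theorem 19.5 of Bhattacharya and Rao (1986)). The cells are independent, so the same holds for $Z^*$.

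Now $T^*=NF^*(Z^*/N;\bar y,w,c)$, where $F^*$ is smooth near $0$ and vanishes at $0$. The linear part of $T^*$ has variance one. The change of variables of Bhattacharya and Ghosh (1978) gives a one-term expansion for the law of $T^*$, with smooth coefficients and error $O(N^{-2})$. Inverting it proves the first claim.

To evaluate $q$, take $\bar y=(p_r)_r$. Then $\hat\beta=\beta$, and the residuals at $u_r$ have second and third moments $v_r$ and $v_rg_r$. Define $U^*,V^*$ like $U,V$, from the variables $(y_i-\hat p_i)\zeta_i$. Let
$$B^*=N^{-1}\sum_if_0(x_i)^2(y_i-\hat p_i)^2(\zeta_i^2-1).$$
The numerator of $T^*$ expands as in Lemma 3. Its squared denominator is $\sigma^2\{1+(B^*-2\gamma_0U^*-2\gamma'V^*)/N\}$ to first order. Hence, to that order,
$$T^*=U^*+\big(\gamma_0U^{*2}-U^*B^*-V^{*\prime}\Gamma V^*\big)/(2N).$$
The vector $(U^*,V^*)$ has identity covariance matrix. Since $\mathbf E\zeta_1^3=1$, the third cumulant of $U^*$ is $\gamma_0/N$ and $\operatorname{Cov}(U^*,B^*)=\gamma_0$. In the Gaussian limit, the bracket therefore has conditional mean $-\operatorname{tr}\Gamma$ given $U^*=z$. So the coefficient of $N^{-1}$ in $\mathbf P_*(T^*\le z)$ is $\phi(z)\{\frac12\operatorname{tr}\Gamma-\frac16\gamma_0(z^2-1)\}$, which gives the stated value. ∎

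### 5.3 Proof of Main Results

**Proof of Theorem 1.** We first reduce $D_n$ to finitely many frequencies. For large $T$, $B$ and small $\varepsilon$, put
$$Q(s,t)=\chi(t/T)\,\big(1-\chi(t/\varepsilon)\big)\,\chi(|s|/B)\,\mathbf 1(t>0).$$
Lemma 6 with $H=TK$ gives $n^{\nu_p}\mathsf E|D^{>TK}|\le CT^{-1/2}$. For $h\le TK$, (5.8) gives
$$n^{\nu_p}|\Delta_{h,l}|\le Ct^{-(p+1)/2}(1+|s|/t)^{-M}.$$
By (5.3), the terms with $t\le\varepsilon$ have total mean at most
$$CK^{-1}\sum_{h\le\varepsilon K}(h/K)^{(p-3)/2}\le C\varepsilon^{(p-1)/2}.$$
In the same way, the terms with $t\le T$ and $|s|>B/2$ have total mean at most $C(T)/B$. Therefore
$$\limsup_n\ n^{\nu_p}\,\mathsf E\Big|D_n(z)-2\operatorname{Re}\sum_{k\in\Lambda_n}Q(k)\Delta_{h,l}\Big|\le CT^{-1/2}+C\varepsilon^{(p-1)/2}+C(T)/B. \tag{5.15}$$

By (5.9), Lemma 7 and the continuous mapping theorem, the normalized truncated sums at $z_0$ and $z_1$ converge jointly with $\omega$. In the limit, the point $jk$ with $k\in\Lambda_+$ carries the phase $j(\Theta_k+\ell\psi(k))$.

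Given $(\omega,\Lambda,\psi)$, the terms of the limit are orthogonal, and the term at a point $k$ is $O(|k|^{-(p+1)/2})$. So $Q$ can be removed with an error that tends to zero in conditional mean square. Choose $B$ after $T$ in (5.15), and sum over the multiples of each primitive point. The limit of $n^{\nu_p}D_n(z_\ell)$ is then
$$\frac{\phi(z_\ell)}{\lambda|\det\kappa|^{1/2}}\sum_{k\in\Lambda_+}t^{-(p+1)/2}\phi\Big(\frac{\kappa^{-1}J's}t+\frac{z_\ell}2\Gamma^{-1}\gamma\Big)\mathcal Z\big(\Theta_k+\ell\psi(k)\big).$$

Let $\alpha=|\det J/\det\kappa|^{1/p}$. The map $(s,t)\mapsto(\kappa^{-1}J's,t)/\alpha$ has determinant $\pm1$, so it preserves the law of $\Lambda$. After this substitution the constant becomes $\lambda^{-1}|\det\kappa|^{-1/2}\alpha^{-(p+1)/2}$. It equals $A$, because $\kappa=\lambda\Gamma$ and $\lambda|\det J|=(\det L)^{1/2}$. This proves the convergence in (a).

Next we exclude atoms. The function $\mathcal Z$ is continuous, periodic and nonconstant. As a combination of polylogarithms it is analytic on $(0,1)$. Hence $\mathcal Z$ and its derivative $\dot{\mathcal Z}$ have null level sets.

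Condition on $(\omega,\Lambda,\psi)$. The terms of (3.1) are then independent, so one atomless term suffices. For $X_0$, every term is atomless. A term of $X_0-X_1$ has the form $b_0\mathcal Z(\Theta_k)-b_1\mathcal Z(\Theta_k+\psi(k))$ with $b_0,b_1>0$. If it has an atom, then
$$b_0\dot{\mathcal Z}(x)=b_1\dot{\mathcal Z}(x+\psi(k))$$
for a set of $x$ of positive measure. By Fubini's theorem, this happens only for a null set of values of the uniform variable $\psi(k)$. Part (a) is proved.

For (b), by (5.15) and (5.8) it suffices to show that $\sum_{k\in\Lambda_n}Q(k)$ is uniformly integrable. We may majorize the density and take it to be smooth. The sum is non-negative and converges in law to $\sum_{k\in\Lambda}Q(k)$. By the observation after (5.3), its mean tends to $\int Q$. By Lemma 1(a), this is the mean of the limit. Uniform integrability follows. ∎

**Proof of Theorem 2.** Work on a ball where $|z\tau|$ is bounded below. By (5.8) and (5.3),
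$$\mathsf E\sum_{h\le\delta N}|\Delta_h|\le CN^{-1}\sum_{h\ge1}h^{-M}(h/N)^{p-1}+O(N^{1-M})=O(N^{-p}).$$
Lemma 6 gives $\mathsf E|D^{>\delta N}|=O(N^{-(p+2)/2})$. Since $p\ge(p+2)/2$, Lemma 4 now gives $\mathsf E|D_n(z)|=O(n^{-(p+2)/4})$. For an arbitrary density, the bound in probability follows by localization, because $\det\Gamma\neq0$ and $\tau\neq0$ almost everywhere by Lemma 2. ∎

**Proof of Theorem 3.** For almost every $\omega$, no sample puts a confidence limit exactly at $\theta$. So the coverage of an equal-tailed interval is the difference of two one-sided coverages, up to $O(N^{-M})$.

For a Wald limit $r_0=0$, so (5.6) is even in $z$. Hence
$$\mathrm{err}_n=D_n(z)-D_n(-z)+O(n^{-1}),$$
and Theorems 1 and 2 give both assertions.

By Lemma 8, outside an event of probability $O(N^{-M})$, the PEBBLE limit lies between the two smooth limits with $R=\hat\sigma(q\pm C/N)$. By (5.6) and the value of $q$, both have $E_1=0$. Their coverage errors are therefore $\mathrm{err}_n^\pm=D_n^\pm(z)+O(n^{-1})$, and
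$$\mathrm{err}_n^--O(N^{-M})\le\mathrm{err}_n\le\mathrm{err}_n^++O(N^{-M}).$$
Part (b) now follows from Theorem 2.

In case (a), Theorem 1 shows that $n^{7/8}\mathrm{err}_n^+$ and $n^{7/8}\mathrm{err}_n^-$ are uniformly integrable and have the same limit law. So the difference of their means tends to zero, and the last display gives
$$n^{7/8}\,\mathsf E|\mathrm{err}_n-D_n^+(z)|\to0 .$$
Apply this at $z$, and also at $-z$ for the equal-tailed interval. Theorem 1 then completes the proof. ∎

## 6 Conclusion

In logistic regression with integer covariates, the standard error determines how much of the discreteness of the data reaches the coverage probability. Every smooth model-based limit has a typical lattice error of exact order $n^{-\nu_p}$, with the limit law (3.1). In an unsaturated model the sandwich reduces this by at least the factor $n^{1/(4p)}$. For the slope in simple logistic regression with three or more covariate values, PEBBLE therefore has typical coverage error $O(n^{-1})$ without external noise. In the $2\times2$ table its error has exact order $n^{-7/8}$.

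Two questions remain open. For $p\ge3$ the proof of Lemma 6 averages over the contrast, and we have not shown that Theorem 1 holds for a fixed coefficient. Also, Theorem 2 is only an upper bound, and the exact order for the sandwich may depend on $m$.
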